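# Halting of Quantized Iterative Hard Thresholding: Exact Consistency and Endless Oscillation Beyond One Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized iterative hard thresholding (QIHT) was designed to make a sparse estimate consistent with Lloyd–Max quantized Gaussian measurements. In this work, we ask whether it ever gets there. Consider a fixed $K$-sparse signal whose nonzero entries are not too small, and $M$ measurements of $b\ge2$ bits. With step size $\gamma/M$, for a small absolute constant $\gamma$, QIHT reaches an exactly consistent vector in $O(K+b+\log M)$ iterations, with error $O(2^{-b}K/M)$. The probability of failure vanishes as $K$ grows, uniformly in $b$. However, it does not vanish as $M$ grows: for every $b\ge2$, QIHT oscillates forever with probability bounded away from zero, also under its original step size rule. This does not happen at one bit.

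## 1 Introduction

Jacques, Degraux and De Vleeschouwer [1] introduced QIHT to connect iterative hard thresholding (IHT) [2] with its binary variant, BIHT [3]. They identified it as a thresholded subgradient method for a cost that vanishes on consistent vectors, and they left its stability and convergence open. Two lines of work bear on this problem.

First, much is now known about *accuracy*. Normalized BIHT attains the optimal error up to logarithms [4, 5]. Mazumdar and Mukherjee [6] removed the normalization, proved accuracy at all late times under a condition on the smallest signal entry, and showed that corrupted signs can cause oscillation. For dithered uniform quantizers, Chen and Yuan [7] proved that a variant of QIHT attains the error $2^{-b}K/M$ up to logarithms, uniformly over signals. The multi-bit guarantee places the iterates in a small ball, but does not say whether they settle.

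Second, *finite termination* is classical for the perceptron [8]. It extends to subgradient methods whose step is small compared with a margin divided by the squared subgradient norm; see [9]. This criterion covers neither hard thresholding nor the rule $\mu\propto1/M$ advocated in [1].

This work studies the convergence of the QIHT iterates themselves, with no dithering, normalization or step decay. Our positive result rests on a property of the cost. Although piecewise linear, it satisfies the inequality of an $O(M)$-smooth function, with no additive error, when viewed from a well-chosen consistent point. Our negative result shows that $K+1$ noiseless measurements can trap the algorithm, however many others there are. To our knowledge, both results are new.

**Conventions.** The set of $K$-sparse vectors of $\mathbb R^N$ is $\Sigma_K$, and $\Sigma_S$ is the space of vectors supported in $S$. The vector $u_S$ is $u$ with its entries outside $S$ set to zero. Hard thresholding is $\mathcal H_K$, with ties broken arbitrarily. It satisfies
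$$\|\mathcal H_K(u)-v\|\le2\|(u-v)_T\|\quad\text{for }v\in\Sigma_K,\quad T=\operatorname{supp}v\cup\operatorname{supp}\mathcal H_K(u).\tag{1}$$
The variable $G$ is standard normal, with density $\phi$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. We set
$$\Delta=2^{-b},\qquad \Pi(m)=\min\big(m^{-1/4},e^{-\Delta^2m}\big).$$
An event is *$m$-likely* if it fails with probability at most $C\Pi(cm)$. An intersection over $k\ge0$ of $2^km$-likely events, with common constants, is $m$-likely. Standard concentration, covering and Vapnik–Chervonenkis (VC) bounds can be found in [10].

## 2 Quantized Sensing Model

Let $x\in\mathbb R^N$ be a unit vector with support $S$ of size $K\ge2$, and let $x_{\min}=\min_{j\in S}|x_j|$. We observe
$$y=\mathcal Q(z),\qquad z=\Phi x,$$
where $\Phi$ has $M\ge b$ independent standard Gaussian rows $a_i$.

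The quantizer $\mathcal Q$ minimizes $D=\mathbb E(G-\mathcal Q(G))^2$ among $b$-bit quantizers. It is symmetric, its levels $q_1<\dots<q_{2^b}$ are the centroids of their bins, and its finite thresholds are $\tau_j=(q_{j-1}+q_j)/2$ [11]. We write $w_j=q_j-q_{j-1}$. The first lemma uses an exchange argument of the kind found in [12].

**Lemma 1.** *Uniformly in $b$ and $j$, we have $w_j<2$, $\phi(t)\asymp\phi(\tau_j)$ for $|t-\tau_j|\le w_j$, and $w_j\asymp\Delta\,\phi(\tau_j)^{-1/3}$.*

*Proof.* By symmetry, let $\tau_j\ge0$. The first two claims follow from
$$w_j/2\le\mathbb E[G-\tau_j\mid G\ge\tau_j]\le\min(\sqrt{2/\pi},1/\tau_j).$$
The density on the bin of $q_j$ is at most $\phi(\tau_j)$, so the centroid condition bounds its mass by $w_j\phi(\tau_j)$. Deleting $q_j$ and assigning its bin to $q_{j-1}$ therefore adds at most $w_j^3\phi(\tau_j)$ to the distortion. A new level at any $\tau_k$, serving the points within $w_k/8$ of it, then removes at least $cw_k^3\phi(\tau_k)$.

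By optimality, the $2^b-1$ numbers $w_j\phi(\tau_j)^{1/3}$ are comparable. Their sum is comparable to $\int_{q_1}^{q_{2^b}}\phi^{1/3}\asymp1$, since $q_{2^b}\ge\sqrt{2/\pi}$. ∎

For $0<\epsilon\le1/2$, let $\omega_\epsilon(\lambda)=w_j$ if $|\lambda-\tau_j|<\epsilon w_j$ for some $j$, and $\omega_\epsilon(\lambda)=0$ otherwise. Suppose that $r=\mathcal Q(\lambda+t)-\mathcal Q(\lambda)$, and let $d\le|t|$ be the distance from $\lambda$ to the bin of $\lambda+t$. If several thresholds are crossed, the first and the last are at least $|r|/2$ apart. If only $\tau_j$ is crossed, then $|r|=w_j$ and $d=|\lambda-\tau_j|$. Hence
$$|r|\le\max\big(\omega_\epsilon(\lambda),d/\epsilon\big).\tag{2}$$

Lemma 1 gives $\mathbb E\,\omega_\epsilon(G)^p\le C\epsilon\Delta^p$ for $p=2$ and $p=5/2$. Consequently, for fixed $\Lambda\ge0$ and $\eta>0$, the event
$$\sum_{i:\ \omega_\epsilon(z_i)>\Lambda\Delta}\omega_\epsilon(z_i)^2\le\big(C(1+\Lambda)^{-1/2}+\eta\big)\Delta^2M\epsilon\tag{3}$$
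is $M\epsilon$-likely. Indeed, the first term bounds the mean. The summands lie in $[0,4]$, so Bernstein's inequality gives the exponential part of $\Pi$. The polynomial part follows from Markov's inequality and the bound $\mathbb E|\sum X_i|^{5/4}\le2\sum\mathbb E|X_i|^{5/4}$ for independent centered variables [13].

The average behavior of QIHT will be governed by
$$h(\rho)=\mathbb E[G\mathcal Q(\rho G)]=\sum_jw_j\phi(\tau_j/\rho),\qquad h'(\rho)=\rho^{-3}\sum_jw_j\tau_j^2\phi(\tau_j/\rho),$$
for $\rho>0$, with $h(0)=0$. Since $\sum_{|\tau_j|\le t}w_j\le2t+2$, the functions $h,h',h''$ are bounded on compact subsets of $(0,\infty)$, uniformly in $b$. Set $\alpha=h(1)=1-D\in[2/\pi,1)$ and $\beta=h'(1)$.

**Lemma 2.** *Let $b\ge2$ and $\gamma\in\Gamma:=(0,1/3]\cup\{1\}$. Then $c\le\beta<\alpha$. Moreover, the sequence*
$$\rho_0=0,\qquad\rho_{n+1}=\rho_n+\gamma(\alpha-h(\rho_n))$$
*is increasing and satisfies $0<1-\rho_n\le(1-c\gamma)^n$.*

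*Proof.* Write $Q=\mathcal Q(G)$ and $Z=G-Q$. The midpoint condition makes $(t-\mathcal Q(t))^2$ continuous. Integration by parts thus gives $2D=2\mathbb E[ZG]=\mathbb E[Z^2(G^2-1)]$, that is, $\mathbb E[Z^2G^2]=3D$. By the centroid condition,
$$\mathbb E[ZG^3]=\mathbb E[Z(G^3-Q^3)]=\tfrac92D+\tfrac12\mathbb E[Z^2(3Q^2-Z^2)].$$

On bounded bins, $|Z|\le1$. On the outer bin $[\tau,\infty)$ with centroid $q$, the function $\int_t^\infty(s-q)\phi(s)\,ds$ vanishes at $\tau$ and is at most $\phi(t)$. Integration by parts bounds the contribution of this bin to $\mathbb EZ^4$ by three times its contribution to $D$. Since $q^2\ge2/\pi$, we get $\mathbb E[ZG^3]>7D/2$. One more integration by parts yields
$$\beta=\mathbb E[Q(G^3-2G)]=1-\mathbb E[ZG^3]+2D<1-\tfrac32D\le\frac{2\alpha^2}{1+\alpha}<\alpha.\tag{4}$$

We have $h'\ge c$ on $[1/2,1]$. This follows from Lemma 1 for large $b$, and from the existence of a nonzero threshold for the finitely many other $b\ge2$. Also $0\le h'(\rho)\le\beta\rho^{-3}$ on $(0,1]$. Hence, for $0<\rho<1$,
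$$c\le\frac{\alpha-h(\rho)}{1-\rho}\le\beta\,\frac{1+\rho}{2\rho^2}.$$
It remains to check that $\gamma$ times this ratio is below $1$ along the sequence. If $\gamma\le1/3$, use the display for $\rho\ge1/2$, and $\alpha<1$ for $\rho<1/2$. If $\gamma=1$, use (4) and $\rho_n\ge\rho_1=\alpha$. ∎

## 3 Halting of Quantized Iterative Hard Thresholding

The cost introduced in [1] can be written as
$$\mathcal E(u)=\sum_iJ(\langle a_i,u\rangle,z_i),\qquad J(\nu,\lambda)=\int_\lambda^\nu(\mathcal Q(t)-\mathcal Q(\lambda))\,dt.$$
It is convex and nonnegative. It has the subgradient $g(u)=\Phi^*r(u)$, where $r(u)=\mathcal Q(\Phi u)-y$. The algorithm is
$$x^{(0)}=0,\qquad x^{(n+1)}=\mathcal H_K\big[x^{(n)}-\mu g(x^{(n)})\big].\tag{QIHT}$$
A vector $u$ is *consistent* if $r(u)=0$. We say that QIHT *halts* if some iterate is consistent.

**Proposition 1.** *Almost surely, the QIHT iterates converge if and only if QIHT halts.*

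*Proof.* A consistent iterate is a fixed point. Conversely, residuals belong to a deterministic finite set. Almost surely, all entries of $\Phi^*r$ are bounded away from zero as $r$ ranges over its nonzero elements. At each inconsistent step, the retained coordinates therefore move by at least a fixed amount. ∎

Our first theorem shows that a single rule $\mu=\gamma/M$ gives exact consistency at all resolutions.

**Theorem 1.** *There is an absolute constant $\gamma_0\in(0,1/3]$ with the following property. Let $b\ge2$ and $\mu=\gamma/M$ with $0<\gamma\le\gamma_0$. Fix $x$, and assume that*
$$M\ge CK\log(eN/K)\,\max\big(1,\,2^{-b}/x_{\min}\big).$$
*Then, with probability at least $1-C\Pi(cK)$, QIHT halts within $C(K+b+\log M)$ iterations at a vector $\hat x$ satisfying*
$$\mathcal Q(\Phi\hat x)=y,\qquad\operatorname{supp}\hat x=S,\qquad\|\hat x-x\|\le C\,2^{-b}K/M.$$
*The constants depend only on $\gamma$.*

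At high resolution, the condition on $M$ becomes the usual one for IHT. The error bound improves by 6 dB per bit and has no logarithmic factor. It has the order of the worst-case lower bound in [7, Theorem 1].

The failure probability in Theorem 1 does not decrease with $M$. Our second theorem shows that it cannot tend to zero.

**Theorem 2.** *Fix $b\ge2$, $N\ge K\ge2$ and $x$. Let the step size satisfy $M\mu\to\gamma\in\Gamma$ as $M\to\infty$. Then*
$$\liminf_{M\to\infty}\ \mathbb P[\text{the QIHT iterates do not converge}]>0.$$

This covers the steps of Theorem 1, as well as the rule $\mu=(1-\sqrt{2K/M})/M$ of [1]. It also excludes a uniform convergence guarantee, even for *flat* signals, whose nonzero entries have equal magnitudes.

**Corollary 1.** *In the setting of Theorem 2, there is $p=p(b,K,\gamma)>0$ such that*
$$\limsup_{M\to\infty}\ \mathbb P[\text{QIHT converges for all flat unit signals with $K$ nonzero entries}]\le(1-p)^{\lfloor N/K\rfloor}.$$

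At one bit the situation is the opposite. The next statement essentially combines the analysis of [6] with Novikoff's argument [8]. We include it for comparison and prove it in Appendix B.

**Proposition 2.** *Let $b=1$, $0<\chi\le1/10$ and $M\ge C\chi^{-1}K\log(eN/(K\chi))$. With probability at least $1-Ce^{-c\chi M}$, QIHT halts for every $\mu>0$ and every $x$ with $x_{\min}\ge10\chi$.*

## 4 Consistency Cost Analysis

For unquantized measurements, the gradient of the quadratic cost satisfies $\langle g(u),u-x\rangle\ge c\|g(u)_S\|^2/M$ on $\Sigma_S$. The following proposition recovers this inequality for $\mathcal E$, once $x$ is moved away from the walls of its cell.

**Proposition 3.** *Let $b\ge2$ and $M\ge CK$. On a $K$-likely event, there is a consistent $\bar x\in\Sigma_S$ with $\|\bar x-x\|\le\Delta K/M$ such that, for all $u\in\Sigma_S$,*
$$\langle g(u),u-\bar x\rangle\ge\frac cM\big(\|g(u)_S\|^2+K\|r(u)\|^2\big),\tag{5}$$
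$$\mathcal E(u)\ge cM\|u-x\|^2\quad\text{if}\quad C\Delta K/M\le\|u-x\|\le1.\tag{6}$$
*All constants are absolute.*

*Proof.* By (3) at dyadic scales and monotonicity in $\epsilon$, it is $K$-likely that
$$\sum_i\omega_\epsilon(z_i)^2\le C_1\Delta^2M\epsilon\quad\text{for all }\epsilon\in[K/M,1/2].\tag{7}$$

*Step 1: a point with a margin.* Let $\sigma=c_1\Delta K/M$ and $\theta=c_2K/M$, for small constants $c_2\ll c_1$. We seek $\bar x=x+v$, with $v\in\Sigma_S\cap x^\perp$ and $\|v\|\le\sigma$, such that each $\langle a_i,\bar x\rangle$ lies in the bin of $z_i$ and
$$|\langle a_i,\bar x\rangle-\tau_j|\ge\max\big(|z_i-\tau_j|/2,\ \theta w_j\big)\tag{8}$$
for each finite endpoint $\tau_j$ of that bin. We use Gordon's inequality, as is done for perceptron capacity in [14].

Condition on $z$. The requirement on row $i$ says that $\langle a_i,v\rangle$ belongs to a closed interval $I_i$, which is nonempty since $\theta\le1/4$. Summing over the finite endpoints of the bin,
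$$\operatorname{dist}(t,I_i)^2\le2\sum_j\big(|t|-|z_i-\tau_j|/2\big)_+^2+2\theta^2\omega_{2\theta}(z_i)^2.$$
The variables $Y_i=\sum_j\mathbb E_G(|G|-|z_i-\tau_j|/(2\sigma))_+^2$ are independent, lie in $[0,2]$, and have mean at most $C\sigma/\Delta$. For small $c_1$, their sum is at most $K/100$ with probability $1-e^{-cK}$. Let $I=\prod_iI_i$, and let $\mathbf G_k$ denote a standard Gaussian vector in $\mathbb R^k$. By (7), for small $c_2$,
$$\mathbb E\operatorname{dist}(\sigma\mathbf G_M,I)^2\le\sigma^2K/25.$$

Let $\Psi$ be the restriction of $\Phi$ to $\Sigma_S\cap x^\perp$. It is an $M\times(K-1)$ Gaussian matrix independent of $z$. Let $\psi$ be the support function of $I$. By separation, the desired $v$ exists if
$$F(\Psi):=\inf_{\|p\|=1}\big(\sigma\|\Psi^*p\|+\psi(p)\big)\ge0.$$
Gordon's min–max comparison [15] gives the first inequality in
$$\begin{aligned}\mathbb EF&\ge\sigma\mathbb E\|\mathbf G_{K-1}\|+\mathbb E\inf_{\|p\|=1}\big(\sigma\langle\mathbf G_M,p\rangle+\psi(p)\big)\\&\ge\tfrac12\sigma\sqrt K-\mathbb E\operatorname{dist}(-\sigma\mathbf G_M,I)\ge\tfrac3{10}\sigma\sqrt K.\end{aligned}$$
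As $F$ is $\sigma$-Lipschitz, $F\ge0$ with probability at least $1-e^{-cK}$.

Given $u\in\Sigma_S$, write $r=r(u)$. Let $d_i$ be the distance from $z_i$ to the bin of $\langle a_i,u\rangle$, and set $P=\sum_i|r_i|d_i$. By (8) and the observation preceding (2), the distance from $\langle a_i,\bar x\rangle$ to that bin is at least $\max(d_i/2,\theta|r_i|)$. Therefore
$$\langle g(u),u-\bar x\rangle\ge\max(P/2,\theta\|r\|^2).\tag{9}$$

*Step 2: rows near thresholds.* Let $\tilde d_i=\min_j|z_i-\tau_j|$. For an integer $k\ge K$, put $s=\Delta k/M$. For a unit vector $v\in\Sigma_S$, we have $\langle a_i,v\rangle^2\le z_i^2+G^2$ with $G$ independent of $z_i$. Thus
$$\mathbb E\exp\Big(\tfrac18\big(\langle a_i,v\rangle^2-\tilde d_i/s\big)_+\Big)\le1+C\sum_j\int e^{-|t-\tau_j|/(8s)}dt\le1+Ck/M.$$
Apply Markov's inequality to the product over $i$. Then take a union bound over $k$ and over a $1/2$-net of unit vectors of size at most $5^K$. With probability $1-Ce^{-K}$, the submatrices $\Phi_{V,S}$ satisfy
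$$\|\Phi_{V,S}\|^2\le C\Big(k+\frac M{\Delta k}\sum_{i\in V}\tilde d_i\Big)\tag{10}$$
for all $k\ge K$ and all sets of rows $V$. We may also assume that $\|\Phi_{V,S}\|^2\le9M$ for all $V$.

*Step 3: proof of (5).* By (9), it suffices to show that $\|g(u)_S\|^2\le C(MP+K\|r\|^2)$. From (2) and (7),
$$\|r\|^2\le C_1\Delta^2M\epsilon+P/\epsilon\quad\text{for }\epsilon\in[K/M,1/2].$$
Put $n=\|r\|^2/\Delta^2$. If $n\ge C_1M$, the choice $\epsilon=1/2$ gives $\|r\|^2\le4P$, and hence $\|g(u)_S\|^2\le36MP$.

Otherwise, either $n\le2C_1K$, or the choice $\epsilon=n/(2C_1M)$ gives $n\|r\|^2\le4C_1MP$. In both cases, $k=\lceil\max(K,n)\rceil$ satisfies $k\|r\|^2\le C(MP+K\|r\|^2)$. Take $V=\operatorname{supp}r$. Nonzero entries of $r$ have magnitude at least $c\Delta$, so $\sum_V\tilde d_i\le CP/\Delta$. Now (10) gives $\|g(u)_S\|^2\le C(k\|r\|^2+MP)$, as required.

*Step 4: proof of (6).* For $t\in(0,1]$ and $s=\pm1$, consider
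$$\mathcal Z_{t,s}=\{\lambda\ge c:\ J(\lambda+st,\lambda)\ge ct\max(t,\Delta)\}.$$
This set has Gaussian measure at least $c\min(1,t/\Delta)$. For large $b$, take the points $\lambda\in[0.2,0.6]$ having a threshold between $\lambda$ and $\lambda+st/2$. By Lemma 1 there are then at least $c\max(1,t/\Delta)$ such thresholds, each contributing at least $c\Delta t$ to $J$. For the finitely many other $b\ge2$, use the points near one positive threshold.

Fix a dyadic $t\in[C\Delta K/M,1]$ and put $m=M\min(1,t/\Delta)$. Except with probability $Ce^{-cm}$, two properties hold. First, at least $cm$ rows have $z_i\in\mathcal Z_{t,s}$. Second, for every $v\in\Sigma_S\cap x^\perp$, at least a quarter of these rows have $s\langle a_i,v\rangle\ge\|v\|/4$. The latter follows from the VC inequality for halfspaces, the independence of $\Psi$ and $z$, and $\mathbb P[G\ge1/4]>0.4$. Since $b\le M$, the failure probabilities sum to at most $Ce^{-cK}$.

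Write $u-x=\lambda x+v$ with $v\perp x$, and choose $s$ with $s\lambda\ge0$. Choose a dyadic $t$ that is a small multiple of $\|u-x\|$. The rows just found satisfy $s\langle a_i,u-x\rangle\ge c|\lambda|+\|v\|/4\ge t$. Hence $\mathcal E(u)\ge cm\,t\max(t,\Delta)=cMt^2$. ∎

To reach the support $S$, we also need to compare $g/M$ with its mean,
$$\bar g(u)=h(\|u\|)\,u/\|u\|-\alpha x,\qquad\bar g(0)=-\alpha x.$$
The next estimate is a multi-bit relative of the sign product embedding of [1, 16] and of the approximate invertibility conditions of [4, 5, 7]. It is proved in Appendix A.

**Proposition 4.** *Let $b\ge1$, $\delta\in(0,1/2)$ and $\chi\in(0,1]$. Suppose that $m:=M\min(1,\chi/\Delta)\ge CK\log(eN/K)$. It is $m$-likely that*
$$\|(g(u)/M-\bar g(u))_T\|\le\delta\max(\|u-x\|,\chi)\tag{11}$$
*for all $T$ with $\#T\le3K$ and all $u\in\Sigma_K$ with $\|u\|\in\{0\}\cup[\delta,2]$. The constants depend only on $\delta$.*

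## 5 QIHT Analysis

Write $e_n=x^{(n)}-x$. The derivative of $\bar g$ at $x$ is
$$H=\alpha(\mathrm{Id}-xx^*)+\beta xx^*.$$

**Lemma 3.** *Let $b\ge2$ and $\gamma\in\Gamma$. For every sufficiently small $\epsilon>0$ there are $n_0$ and $\delta_0$, depending only on $\gamma$ and $\epsilon$, with the following property. If (11) holds with $\delta\le\delta_0$ and with $\mu g/\gamma$ in place of $g/M$, then*
$$\|x^{(n)}-\rho_nx\|\le C^n\delta\quad(n\le n_0),\qquad\|e_n\|\le\epsilon(1-c)^{n-n_0}+C\delta\chi\quad(n\ge n_0).$$
*Here $c$ and $C$ depend only on $\gamma$.*

*Proof.* The map $u\mapsto u-\gamma\bar g(u)$ sends $\rho_nx$ to $\rho_{n+1}x$, and it is Lipschitz near the segment $[\rho_1x,x]$. The first bound follows by induction from (1). By Lemma 2, choosing $n_0$ and then $\delta_0$ makes $\|e_{n_0}\|$ as small as we wish.

Now let $u=x+e$ be an iterate near $x$, let $u^+$ be the next one, and set $p=He$. Then $u^+=\mathcal H_K[u-\gamma(p+\xi)]$, where
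$$\|\xi_T\|\le\zeta:=\delta\max(\|e\|,\chi)+C\|e\|^2\quad\text{for }\#T\le3K.$$
Define
$$W(v)=\tfrac12\langle v-x,H(v-x)\rangle,\qquad L(v)=\langle p,v-u\rangle+\tfrac1{2\gamma}\|v-u\|^2.$$
Since $\gamma\|H\|\le1$, we have $W(u^+)\le W(u)+L(u^+)$. Moreover, $u^+$ minimizes $L(v)+\langle\xi,v\rangle$ over $\Sigma_K$.

Let $B=\operatorname{supp}u\setminus S$, so that $p=p_S+p_B$ and $p_B=\alpha u_B$. The $K$-sparse vectors $v_1=u-\gamma p_B$ and $v_2=(u-\gamma p)_S$ satisfy
$$L(v_1)=-\tfrac\gamma2\|p_B\|^2,\qquad L(v_2)\le-\tfrac\gamma2\|p_S\|^2+\tfrac1{2\gamma\alpha^2}\|p_B\|^2.$$
The smaller of these values is at most $-c\|p\|^2$, hence at most $-c\|e\|^2$. The vectors $v_1$, $v_2$ and, by (1), $u^+$ lie within $C(\|e\|+\zeta)$ of $x$. For small $\|e\|$ and $\delta$, it follows that
$$W(u^+)\le W(u)-c\|e\|^2+C\zeta(\|e\|+\zeta)\le(1-c)W(u)+C\delta^2\chi^2.$$
As $W(u)\asymp\|e\|^2$, induction keeps the iterates near $x$ and gives the second bound. ∎

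**Proof of Theorem 1.** Apply Proposition 4 with $\chi=x_{\min}$, and Lemma 3 with $\delta$ small. Since $x_{\min}\ge\Delta/M$, we obtain $\|e_n\|<x_{\min}$ for all $n\ge C(b+\log M)$. These iterates have support $S$, so they obey $u^+=u-\mu g(u)_S$. If $\gamma_0$ is at most the constant $c$ of (5), then
$$\|u^+-\bar x\|^2\le\|u-\bar x\|^2-\mu\langle g(u),u-\bar x\rangle.\tag{12}$$

By convexity, $\langle g(u),u-\bar x\rangle\ge\mathcal E(u)$. By (6), the distance to $\bar x$ thus decreases geometrically until it is at most $C\Delta K/M$. This takes $O(b+\log M)$ iterations, and the distance never increases afterwards.

Finally, by (5) and (12), each inconsistent iterate reduces the squared distance by at least $c\gamma\Delta^2K/M^2$. Only $O(K/\gamma)$ further iterates can be inconsistent. ∎

For Theorem 2, we arrange for $K+1$ rows to enclose $x$ in a tiny simplex and to push every nearby inconsistent iterate strongly along one direction $v\perp x$. An orbit can then enter the simplex only by arriving along $v$. But QIHT approaches along $x$, because $\beta<\alpha$.

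**Proof of Theorem 2.** Constants may now depend on $b,N,K,x,\gamma$. We choose, in this order, a small $\epsilon$, a large $n_0$, a small $\delta$, a large $R$, a large $A$ and a small $\eta$. Then we take $M$ large.

*Step 1: an event of non-vanishing probability.* Fix a threshold $\tau>0$, with gap $w$, and a unit vector $v\in\Sigma_S\cap x^\perp$. Let $p_2,\dots,p_K$ be the vertices of a simplex centered at zero in $\Sigma_S\cap\{x,v\}^\perp$, with $p_2=0$ if $K=2$. Set
$$\nu_0=KAv+\tau x,\qquad\nu_1=-Av+\tau x,\qquad\nu_k=-Av-\tau x+p_k\quad(2\le k\le K).$$
These vectors span $\Sigma_S$. Their combination with the positive weights $1$, $\frac{K-1}2$ and $\frac{K+1}{2(K-1)}$ (for each $k\ge2$) is zero. So they positively span $\Sigma_S$, and this persists uniformly under small perturbations.

Let $s_k=\operatorname{sign}\langle\nu_k,x\rangle$. Say that a row $a$ has *type $k$* if:

- $\tilde\nu_k:=s_ka_S$ is within a small fixed distance of $\nu_k$;
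- $\langle a,x\rangle=\tau-s_kd_k$ with $0<d_k<\eta/M$;
- its entries outside $S$ have magnitude at most $1$.

Each type has probability at least $c(A,\eta)/M$. Given one row of each type, the simplex
$$\mathcal P=\{e\in\Sigma_S:\ \langle\tilde\nu_k,e\rangle\le d_k\text{ for all }k\}$$
lies in the ball of radius $C_A\eta/M$ about zero, for some $C_A\ge1$.

We impose two conditions on the other $M-K-1$ rows. First, they satisfy Proposition 4 with $\chi=R/M$. Second, each satisfies
$$\min_j|z_i-\tau_j|>C_A\eta(1+\|(a_i)_S\|)/M.$$
For large $R$ and small $\eta$, both conditions hold with probability at least $1/2$. The second ensures that these rows have no type and are consistent throughout $x+\mathcal P$.

The $M(M-1)\cdots(M-K)$ placements of the typed rows give disjoint events. Their union therefore has probability bounded below independently of $M$. We show that QIHT does not halt on this union.

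*Step 2: the local recursion.* The typed rows contribute $O(A)$ to $g$. Since $M\mu\to\gamma$, Lemma 3 applies with $3\delta$ in place of $\delta$ and with some $\chi=O(1/M)$. Recall that $\rho_{n_0}<1$. Our choices of $n_0$ and $\delta$ thus ensure that:

- all iterates with $n\ge1$ have support $S$;
- $\|e_n\|$ is bounded below, independently of $M$, for $n\le n_0$;
- $\|e_{n_0}^\perp\|\le|\langle e_{n_0},x\rangle|$, where $\perp$ denotes projection on $x^\perp$;
- $\|e_n\|$ is at most a small multiple of $\epsilon$ for $n\ge n_0$.

Put $f_n=e_n/(\mu wA)$. Linearizing $\bar g$ at $x$ gives, for $n\ge n_0$,
$$f_{n+1}=(\mathrm{Id}-\gamma H)f_n-\kappa_nv+\zeta_n,\qquad\|\zeta_n\|\le\epsilon(1+\|f_n\|).\tag{13}$$
Here $wA\kappa_nv$ is the part of $g$ due to the terms $KAv$ and $-Av$ of the typed rows. Thus $|\kappa_n|\le C_2$, with $C_2$ depending only on $b$ and $K$. The rest of the typed rows and the floor $R/M$ contribute $O(R/A)$ to $\zeta_n$.

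When $f_n$ is bounded independently of $M$, a typed row can cross only the threshold $\tau$. In that case,
$$\kappa_n=K\cdot\mathbf 1\{\text{type 0 is violated}\}-\#\{k\ge1:\text{type $k$ is violated}\}.$$
The types cannot all be violated, by their positive linear dependence. If none is violated, then $e_n\in\mathcal P$ and the iterate is consistent. Consequently, for bounded $f_n$:

**(a)** if $x^{(n)}$ is inconsistent, then $1\le|\kappa_n|\le K$;

**(b)** if $|\langle f_n,v\rangle|\ge\epsilon(1+\|f_n\|)$, then $\kappa_n=K\operatorname{sign}\langle f_n,v\rangle$, because $A$ is large.

*Step 3: the forward orbit.* The matrix $\mathrm{Id}-\gamma H$ acts as $\lambda=1-\gamma\alpha$ on $x^\perp$ and as $\lambda'=1-\gamma\beta$ on $x$. By Lemma 2, $0<\lambda<\lambda'<1$. Let $F_n=\|f_n^\perp\|-|\langle f_n,x\rangle|$. If $4\epsilon\le\lambda'-\lambda$, then (13) gives
$$F_{n+1}\le(\lambda+2\epsilon)F_n+C_2+1.$$
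Since $F_{n_0}\le0$, we obtain
$$F_n\le C_3:=2(C_2+1)/(1-\lambda)\quad\text{for all }n\ge n_0.\tag{14}$$

*Step 4: the backward orbit.* Define $t_0=0$ and $t_j=(t_{j-1}+K)/\lambda$. Fix $k$ with $t_k>C_3+1$. This $k$ does not depend on $\epsilon$.

Suppose that $x^{(n)}$ is the first consistent iterate. Then $e_n\in\mathcal P$, so $n>n_0$ and $\|f_n\|\le\epsilon$ for small $\eta$. Solving (13) backwards gives $\|f_j\|\le C(1+\|f_{j+1}\|)$. Since $\|f_{n_0}\|\to\infty$ with $M$, we have $n-k\ge n_0$, and $f_{n-k},\dots,f_n$ are bounded.

We claim that, with one fixed sign,
$$f_{n-j}=\pm t_jv+O(\epsilon)\qquad(1\le j\le k).$$
For $j=1$, (13) gives $f_{n-1}=\kappa_{n-1}v/\lambda+O(\epsilon)$. By (a), the hypothesis of (b) holds, so $\kappa_{n-1}=\pm K$. If the claim holds for some $j<k$, then
$$f_{n-j-1}=\lambda^{-1}(\pm t_j+\kappa_{n-j-1})v+O(\epsilon).$$
As $t_j\ge K/\lambda>K\ge|\kappa_{n-j-1}|$, the coefficient of $v$ keeps its sign and stays away from zero. By (b), $\kappa_{n-j-1}=\pm K$ with that same sign, which proves the claim.

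Thus $F_{n-k}=t_k+O(\epsilon)>C_3$, contradicting (14). QIHT never halts, and Proposition 1 completes the proof. ∎

**Proof of Corollary 1.** Take $\lfloor N/K\rfloor$ flat signals with disjoint supports. Apply Proposition 4 with small fixed $\delta$ and $\chi$, and then Lemma 3. With probability tending to one, every run has the correct support at all times $n\ge1$. It then coincides with QIHT run on the corresponding $M\times K$ submatrix. These submatrices are independent, and Theorem 2 with $N=K$ applies to each. ∎

## 6 Conclusion

For signals whose nonzero entries are not too small, the convergence of QIHT separates one bit from all higher resolutions. At one bit, enough measurements make the algorithm halt for all such signals at once. At two or more bits, no number of measurements does so. Nevertheless, with a small step $\gamma/M$ and large $K$, a fixed signal is very likely recovered in finite time, with exact consistency and error $O(2^{-b}K/M)$.

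We have not determined the largest $\gamma$ for which Theorem 1 holds, and in particular whether it holds for $\gamma=1$. The exact dependence of the failure probability on $K$ also remains open, as does the case of signals with very small entries.

## Appendix A. Proximity of the subgradient to its mean

We prove Proposition 4 by concentrating the cost and then using convexity. The case $u=0$ follows directly from Bernstein's inequality and a net, since $|\mathcal Q(t)|\le|t|+1$.

Let $\bar{\mathcal E}=\mathbb E\mathcal E/M$, whose gradient away from zero is $\bar g$. Fix a small $\eta$ and a scale $s=2^k\chi\le6$, with $k\ge0$. Put $\epsilon=\frac12\min(1,s/\Delta)$, so that $\Delta\epsilon\le s$.

*A fixed vector.* Let $\|u-x\|\le4s$. Write $t_i=\langle a_i,u-x\rangle$, $r_i=r(u)_i$ and $J_i=J(z_i+t_i,z_i)$. Then $|t_i|\le4sR_i$, where $R_i^2=z_i^2+G_i^2$ and the $G_i$ are independent standard normals, independent of $z$. By (2),
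$$J_i\le|t_i||r_i|\le|t_i|\,\omega_\epsilon(z_i)+t_i^2/\epsilon.\tag{15}$$

On the event $l\le R_i<l+1$, crossing $\tau_j$ requires $|z_i-\tau_j|\le4s(l+1)$. These two events occur together with probability at most $Cs(l+1)^2e^{-l^2/2}$. They also force $|\tau_j|\le25(l+1)$, and the gaps of those thresholds sum to $O(l+1)$. Summing over $l$ gives
$$\mathbb E\big[J_ie^{R_i^2/8}\big]\le Cs^2.\tag{16}$$

Let $X=\{i:\omega_\epsilon(z_i)>\Lambda\Delta\}$. By (3), for large $\Lambda=\Lambda(\eta)$, the bound $\sum_X\omega_\epsilon(z_i)^2\le\eta\Delta^2M\epsilon$ holds in expectation and on an $M\epsilon$-likely event. This event does not depend on $u$.

Lemma 1 gives $1+z_i^2\le C\omega_\epsilon(z_i)^2/\Delta^2$ for $i\in X$. On the above event, a chi-square bound therefore yields $\sum_XR_i^2\le C\eta M\epsilon$, except with conditional probability $e^{-\eta M\epsilon}$. By (15) and Cauchy–Schwarz,
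$$\sum_{i\in X}J_i\le C\eta Ms^2.$$
The same computation bounds the expectation of this sum.

For $i\notin X$, (15) gives $J_i\le C_\eta s^2(1+R_i^2)/\epsilon$. With (16), this implies
$$\mathbb E[J_i^p\mathbf 1_{i\notin X}]\le p!\,s^2(C_\eta s^2/\epsilon)^{p-1}\qquad(p\ge2).$$
By Bernstein's inequality,
$$|\mathcal E(u)/M-\bar{\mathcal E}(u)|\le C\eta s^2\tag{17}$$
holds on the above event, apart from a set of probability at most $3e^{-c_\eta M\epsilon}$.

*All vectors.* In every coordinate subspace containing $\Sigma_S$ and of dimension at most $5K$, take an $\eta s$-net of the ball $B(x,4s)$. There are at most $\exp(C_\eta K\log(eN/K))$ points in total. As $s$ doubles, so does $M\epsilon\ge m/2$, until $\epsilon=1/2$. At most $b+3$ scales have $\epsilon=1/2$, and they share the same event (3). Since $b\le M$, it is $m$-likely that (17) holds on all nets at all scales.

The convex hull of a net contains $B(x,3s)$. On this ball, the convex functions $\mathcal E/M$ and $\bar{\mathcal E}$ therefore take values in $[0,Cs^2]$. They are then $Cs$-Lipschitz on $B(x,5s/2)$, so (17) extends to $B(x,2s)$.

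Given $u$ and $T$, take the smallest scale $s\ge\|u-x\|$. For a unit vector $v\in\Sigma_T$ and $t=\sqrt\eta\,s\le\delta/2$, convexity gives
$$\langle g(u)/M,v\rangle\le\frac{\mathcal E(u+tv)-\mathcal E(u)}{Mt}\le\langle\bar g(u),v\rangle+C_\delta\sqrt\eta\,s.$$
We used that the Hessian of $\bar{\mathcal E}$ is bounded by $C_\delta$ at points of norm in $[\delta/2,3]$. Since $s\le2\max(\|u-x\|,\chi)$, a small $\eta$ gives (11). ∎

## Appendix B. Halting at one bit

We prove Proposition 2. Apply Proposition 4 to all signals $x'$ in a $\chi$-net of the unit vectors of $\Sigma_K$. The deviation $g(u)/M-\bar g(u)$ for the signal $x$ equals the deviation at $u$ minus the deviation at $x$, both taken for the signal $x'$. Hence (11) holds for all $x$, with $3\delta$ in place of $\delta$, with the stated probability.

At one bit, the iterates are proportional to $\mu$ and $h\equiv\alpha$ on $(0,\infty)$. Take $\mu=1/(\alpha M)$. Write $\hat u=u/\|u\|$ and $\theta=\|\hat u-x\|$. For small $\delta$, we have $\|x^{(1)}-x\|\le1/50$ and
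$$u-\mu g(u)=u-\hat u+x+\xi,\qquad\|\xi_T\|\le\max(\theta,\chi)/100.$$

Following [6], compare the next iterate with $\|u\|x$. While $\theta\ge\chi$ and $|\|u\|-1|\le1/20$, (1) gives
$$\big\|u^+-\|u\|x\big\|\le2\big(|\|u\|-1|+1/100\big)\theta\le\theta/5.$$
So $\theta$ is at least halved, and the norm changes by at most $\theta/5$. Since initially $\theta\le1/25$, the norm condition persists until $\theta\le\chi$. The iterate then lies in
$$\mathcal C=\{u\in\Sigma_S:\ \langle u,x\rangle\ge0.9,\ \|u^\perp\|\le2\chi\langle u,x\rangle\}.$$

For $u\in\mathcal C$, put $u'=u-\mu g(u)_S$. We have $\langle u',x\rangle\ge\langle u,x\rangle$ because $r(u)_iz_i\le0$ for all $i$. Also
$$\|u'^\perp\|\le\big|1-1/\|u\|\big|\,2\chi\langle u,x\rangle+\chi/50\le2\chi\langle u,x\rangle.$$
Thus $u'\in\mathcal C$, and its entries on $S$ have magnitude at least $7\chi$. The entries of $\mu g(u)$ outside $S$ have magnitude at most $\chi/50$. Hence $u^+=u'$, and the iterates remain in $\mathcal C$.

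Almost surely, any $K$ rows restricted to any $K$ columns are linearly independent. So $x$ has a consistent perturbation $x'\in\Sigma_S$ with no zero measurement. Each inconsistent step increases $\langle u,x'\rangle$ by at least a fixed amount. It increases $\|u\|^2$ by at most a fixed amount, since $\langle g(u),u\rangle\ge0$. By Cauchy–Schwarz, there are finitely many such steps. ∎
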